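\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath,times}
\usepackage[margin=1.1in]{geometry}

\newcommand{\C}{{\mathcal C}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\gon}{\operatorname{gon}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Minimum distance of three-dimensional complex codes and gonality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{minimum distance, Fitting ideal, gonality, line arrangement, Orlik-Terao algebra}

\begin{abstract}
Let $\C$ be a projective $[n,3,d]$-linear code over the complex numbers, and let $d<a<n$. A general linear combination of the $a$-fold products of the linear forms of $\C$ defines an irreducible plane curve. We prove that its gonality equals $d$, with exactly four exceptions. These have $a=n-1$ and come from the braid arrangement, the non-Fano arrangement, the Hesse arrangement, and the Hesse arrangement minus a line. For the other codes with $d\geq 3$, we deduce an exact formula for $d$ from the linear strand of the second Veronese subring of a general hyperplane section of the Orlik-Terao algebra.
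\end{abstract}
\maketitle

\section{Introduction}

Let $\C$ be an $[n,3,d]$-linear code over $\mathbb C$, and let $\ell_1,\ldots,\ell_n\in\mathbb C[x,y,z]$ be the linear forms given by the columns of a generating matrix. We always assume that $\C$ is {\em projective}, meaning that these forms are nonzero and pairwise nonproportional. They define an arrangement $\A$ of $n$ lines in $\PP^2$. A point $p$ lying on $m_p$ of the lines gives a projective codeword of weight $wt(p)=n-m_p$, and $d$ is the least of these weights.

Garrousian and Toh\v{a}neanu \cite{GaTo} compare $d$ with several algebraic objects. Among them are the Fitting ideals
$$I(\C,a)=\langle \ell_{i_1}\cdots\ell_{i_a}\mid i_1<\cdots<i_a\rangle,$$
the derivatives of the Chow form ${\rm cf}(\C)=\ell_1\cdots\ell_n$, and the Orlik-Terao algebra ${\rm OT}(\C)=\mathbb C[1/\ell_1,\ldots,1/\ell_n]$. When the Orlik-Terao ideal contains quadrics and has a linear strand of length $\delta$, they prove
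\begin{equation}\label{eq:GT}
d\geq n-\delta-3.
\end{equation}
They observe that the inequality is strict for the braid and non-Fano arrangements, and that the Betti numbers of ${\rm OT}(\C)$ do not determine $d$.

For $a\leq d$ the ideal $I(\C,a)$ contains every form of degree $a$. For $d<a<n$, a general form of degree $a$ in it defines an irreducible plane curve, which may have many singular points. We call its normalization $\Gamma_a$ a {\em Fitting curve} of $\C$. The last one, $\Gamma_{n-1}$, is a general hyperplane section of ${\rm Proj}\,{\rm OT}(\C)$, and its linear system contains the first derivatives of ${\rm cf}(\C)$.

We ask whether the abstract curve $\Gamma_a$ remembers $d$. Projection from a codeword of minimum weight is a map $\Gamma_a\to\PP^1$ of degree $d$. So the {\em gonality} $\gon(\Gamma_a)$, the least degree of a nonconstant map to $\PP^1$, is at most $d$.

\medskip

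In Section 2 we prove that $\gon(\Gamma_a)=d$, unless $a=n-1$ and $\A$ is projectively equivalent to one of the following arrangements (Theorem \ref{main}).
\begin{center}
\begin{tabular}{l|ccc}
$\A$ & $n$ & $d$ & $\gon(\Gamma_{n-1})$\\ \hline
braid (the lines joining four general points) & 6 & 3 & 2\\
non-Fano (seven lines with six triple points) & 7 & 4 & 3\\
Hesse minus a line & 11 & 7 & 6\\
Hesse (the lines joining the flexes of a smooth cubic) & 12 & 8 & 6
\end{tabular}
\end{center}
We call these four {\em exceptional}. The first two are the examples noticed in \cite{GaTo}.

In Section 3 we show that, for $d\geq 2$ and apart from the Hesse case, the curve $\Gamma_a$ also determines the number of projective codewords of each weight $w\leq a-5$ (Theorem \ref{pencils}). Next we consider the polar curves of the Chow form. We then show that for nonexceptional codes with $d\geq3$, the analogue of (\ref{eq:GT}) becomes an equality after taking a general hyperplane section and a second Veronese subring (Theorem \ref{veronese}). At the end we discuss codes of higher dimension, and show that in positive characteristic the gap $d-\gon(\Gamma_{n-1})$ is unbounded.

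\medskip

For MDS codes the plane curves are smooth, and Theorem \ref{main} is Max Noether's theorem. Coppens and Kato \cite{CoKa}, and Ohkouchi and Sakai \cite{OhSa}, give conditions under which a singular plane curve of degree $a$ and maximal multiplicity $\nu$ has gonality $a-\nu$. These conditions limit the singularities. For instance, \cite[Theorem 1]{OhSa} needs the drop in genus to be less than about $a^2/\nu$. For the arrangement $(x^r-y^r)(y^r-z^r)(z^r-x^r)$ and $a=n-1$, this bound is linear in $r$, while the drop is quadratic.

We extend maps from the curve to the plane by the vector bundle method of Reider and Lazarsfeld \cite{Re,Laz}. For $a=n-1$, the linear system we use was studied by Schenck \cite{Sc}, who showed that nets give scrolls containing the Orlik-Terao surface. The main new step is Proposition \ref{key}, an estimate for pencils of every degree, which rests on Langer's inequality for complex line arrangements \cite{Lan}.

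\section{The Fitting curves of a linear code}

Write $t_+=\max\{t,0\}$. Fix $a$ with $d<a<n$, and put
$$j=n-a,\qquad \mu_p=(m_p-j)_+=(a-wt(p))_+,\qquad \nu=a-d=\max_p\mu_p.$$
Choose a point $o$ with $\mu_o=\nu$. Let $\B$ be obtained from $\A$ by deleting $j-1$ lines through $o$, and let $r_p$ be the number of lines of $\B$ through $p$. Thus $\B$ has $N=a+1$ lines, of which $\nu+1$ contain $o$ and $d$ do not. Whenever $\mu_p\geq1$ we have $r_p\geq\mu_p+1$.

If $j\geq2$, we may delete one line fewer. This gives an arrangement $\B^+$ of $a+2$ lines, with multiplicity at least $\mu_p+2$ wherever $\mu_p\geq1$. Counting its pairs of lines,
\begin{equation}\label{eq:j2}
\sum_{\mu_p\geq1}(\mu_p+1)(\mu_p+2)\leq(a+1)(a+2)\qquad\text{if } j\geq2.
\end{equation}

Let $X$ be the blowup of $\PP^2$ at the points with $\mu_p\geq2$. Let $H$ be the class of a line, let $E_p$ be the exceptional curves, and put $D=aH-\sum_{\mu_p\geq 2}\mu_pE_p$.

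\begin{lem}\label{curve}
The base points of $I(\C,a)_a$ are the points with $\mu_p\geq1$, and they are resolved by blowing up each of them once. A general member is irreducible, has multiplicity $\mu_p$ at each base point, and has smooth strict transform $\Gamma_a\in|D|$ on $X$. Moreover $D^2\geq\nu d$, and $\Gamma_a$ has genus at least $(\nu-1)(d-1)$.
\end{lem}

\begin{proof}
Each generator omits $j$ lines, so it has multiplicity at least $\mu_p$ at $p$. If $m_p\leq j$, we can omit all lines through $p$. If $m_p>j$, we can omit $j$ lines through $p$, including any prescribed one. This proves the first statement.

For $q\neq o$, let $u_q$ count the lines of $\B$ through $q$ that miss $o$, and let $\chi_q\in\{0,1\}$ count those that contain $o$. Then $\mu_q\leq(u_q+\chi_q-1)_+$, so $\mu_q\leq u_q$ and $\mu_q^2\leq u_q(u_q-1)+\chi_qu_q$. Summing over $q\neq o$,
$$a^2-\sum_p\mu_p^2\geq a^2-\nu^2-d(d-1)-(\nu+1)d=\nu d>0.$$
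This gives the bound on $D^2$, and Bertini's theorem gives the second statement. The genus is at least $\binom{a-1}2-\binom\nu2-\binom d2=(\nu-1)(d-1)$.
\end{proof}

If $\mu_p\geq1$, projection from $p$ is a map $\pi_p:\Gamma_a\to\PP^1$ of degree $a-\mu_p=wt(p)$. All maps to $\PP^1$ below are nonconstant.

\subsection{Extending maps to the plane}

Call a finitely supported function $b:\PP^2\to\mathbb Z_{\geq0}$ {\em admissible of degree $e$} if
$$\sum_pb_p^2\leq e^2,\qquad \sum_{p\in L}b_p\leq e\ \text{ for every line }L,\qquad b_p\leq e-1\ \text{ for every }p.$$
A line $L$ is {\em full} if $\sum_{p\in L}b_p=e$. The next lemma is the standard argument of \cite{Re,Laz}, adapted to $X$.

\begin{lem}\label{extend}
Let $\varphi:\Gamma_a\to\PP^1$ satisfy $4\deg\varphi<D^2$, and suppose that $\varphi$ factors through no $\pi_p$. Then $\varphi$ is cut out by a pencil of plane curves of degree $e<a/2$ without fixed components. The multiplicities $b_p$ of this pencil at the points with $\mu_p\geq2$, extended by zero, are admissible of degree $e$, and
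\begin{equation}\label{eq:deg}
\deg\varphi\geq e(a-e)-\sum_pb_p(\mu_p-b_p).
\end{equation}
\end{lem}

\begin{proof}
Let the sections $v_0,v_1$ of $\varphi^*\OO(1)$ define $\varphi$, and let $\mathcal F$ be the kernel of $(v_0,v_1):\OO_X^2\to\varphi^*\OO(1)$. This is a rank two bundle with $c_1=-D$ and $c_2=\deg\varphi$. Since $c_1^2>4c_2$, Bogomolov's theorem (see \cite{Laz}) gives an exact sequence
$$0\longrightarrow\OO_X(-E)\longrightarrow\mathcal F\longrightarrow\mathcal I_Z\otimes\OO_X(E-D)\longrightarrow0,$$
where $Z$ is finite, and $D-2E$ has positive square and positive degree on ample classes. Write $E=eH-\sum b_pE_p$. The Hodge index theorem gives $(D-2E)\cdot H>0$, so $2e<a$. Computing $c_2$ gives $\deg\varphi\geq E\cdot(D-E)$, which is (\ref{eq:deg}).

The map $\OO_X(-E)\to\OO_X^2$ is a nonzero pair of sections $\sigma_0,\sigma_1$ of $\OO_X(E)$, with $\sigma_0v_0+\sigma_1v_1=0$ on $\Gamma_a$. As $e<a$, no nonzero section of $\OO_X(E)$ vanishes on $\Gamma_a$. Hence $\sigma_0,\sigma_1$ are independent and cut out $\varphi$. Their common zeros outside $\Gamma_a$ lie in $Z$, so they have no common component.

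Thus $E$ is nef, which gives $0\leq b_p\leq e$ and the first two conditions for admissibility. If $b_p=e$, all members of the pencil are unions of lines through $p$, and $\varphi$ factors through $\pi_p$.
\end{proof}

\subsection{An inequality for line arrangements}

In this subsection $\B$ is any arrangement of $N$ lines in the complex projective plane, with multiplicities $r_p$. Langer \cite[Proposition 11.3.1]{Lan} proved that $\sum_{r_p\geq2}r_p\geq N^2/3+N$ if all $r_p\leq2N/3$. Since $\sum r_p(r_p-1)=N(N-1)$, this reads
\begin{equation}\label{eq:langer}
\sum_{r_p\geq2}r_p(r_p-2)\leq\tfrac23N(N-3)\qquad\text{if all }r_p\leq 2N/3.
\end{equation}

We also use the classical fact that every realization of the affine plane $\mathbb F_3^2$ in $\PP^2$ is projectively equivalent to the Hesse configuration. See \cite{ArDo} for background on this configuration.

\begin{lem}\label{nine}
Nine points with no four collinear and with at least eleven collinear triples form the Hesse configuration.
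\end{lem}

\begin{proof}
The pairs in no collinear triple form a graph with even degrees and at most three edges. So this graph is empty or a triangle. Adding the triangle as a triple, if necessary, gives a Steiner triple system on nine points, which must be $\mathbb F_3^2$.

It remains to see that an added triple is collinear. Two other parallel classes give a pencil of cubics through the nine points. Some member contains one of the two lines parallel to the added triple. It then contains the other one too, and the residual line contains the added triple.
\end{proof}

\begin{prop}\label{key}
Let $b$ be admissible of degree $e\geq2$. Suppose that $N\geq2e+2$ and that no $N-1$ lines of $\B$ are concurrent. Then, unless $e=3$ and $\B$ is the Hesse arrangement,
\begin{equation}\label{eq:key}
\Psi:=\sum_pb_p(r_p-1-b_p)_+\ \leq\ (e-1)N-e^2-e+5.
\end{equation}
If $e=2$, then $\Psi\leq N-2$.
\end{prop}

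\begin{proof}
Setting $b_p=0$ wherever $r_p\leq b_p+1$ preserves $\Psi$ and admissibility. So we assume $r_p\geq b_p+2$ on the support of $b$.

\medskip
\noindent{\em Step 1: the case where $e\geq3$ and some point $p$ has $b_p=e-1$ or $r_p>2N/3$.}
Put $c=e-b_p\geq1$, $m=r_p$ and $u=N-m\geq2$. For $q\neq p$, let $u_q\geq r_q-1$ count the lines through $q$ that miss $p$. Then
$$\Psi\leq(e-c)(m-1-e+c)+\Sigma,\qquad\text{where }\ \Sigma=\sum_{q\neq p}b_q(u_q-b_q)_+.$$
So it suffices to show
$$\Sigma\leq T:=(c-1)m+(e-1)u-c(2e+1-c)+5.$$

Insert the $u$ lines that miss $p$ one at a time. The $i$-th line raises $\Sigma$ by the sum of $b_q$ over those of its points $q$ that lie on at least $b_q$ earlier lines. This increase is at most $\min\{i-1,e\}$, and it is at most $e-1$ if the line is not full.

Suppose $c=1$. Away from $p$, the function $b$ is at most $1$ and is supported on at most $2e-1$ points. Three full lines missing $p$ would need $3e-3>2e-1$ points, so there are at most two. Inserting them first gives $\Sigma\leq1+(u-2)(e-1)=T-2$.

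Suppose $c\geq2$, so that $m\geq2u+1$. If $e\geq u$, we use $m\geq2e+2-u$ and $\Sigma\leq\binom u2$ to get
$$T-\Sigma\geq e(u-2)+c(c+1-u)+3-\binom u2\geq u(u-2)-\frac{(u-1)^2}4+3-\binom u2.$$
The right side is $(u^2-4u+11)/4>0$. If $e<u$, we use $m\geq2u+1$ and $\Sigma\leq eu-\binom{e+1}2$ to get
$$T-\Sigma\geq(2c-3)u-2ce+c^2+4+\binom{e+1}2\geq c^2+4+\frac{e(e-5)}2>0.$$

\medskip
\noindent{\em Step 2: the cases $e=2$ and $e=3$.}
By Step 1 we may assume that $b$ is the indicator function of $s\leq e^2$ points. Then $\Psi=\sum_{b_p=1}r_p-2s\leq N+\binom s2-2s$. So $\Psi\leq N-2$ for $1\leq s\leq4$, and trivially for $s=0$. This settles $e=2$.

For $e=3$ we need $\Psi\leq2N-7$, and only $5\leq s\leq9$ remains. Let $t$ be the number of full lines in $\B$, so that $\Psi\leq2N+t-2s$. Since $3t\leq s\lfloor(s-1)/2\rfloor$, we have $t\leq3,4,7,8,12$ for $s=5,\ldots,9$. So we are done unless $s=9$ and $t=12$. In that case the full lines form the Hesse arrangement, and every other line contains at most one of the nine points. Hence $\Psi\leq36+(N-12)-18=N+6$, which is at most $2N-7$ unless $N=12$.

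\medskip
\noindent{\em Step 3: the case $e\geq4$.}
Fix $e$, and take a counterexample with $N$ least. By Step 1, all $r_p\leq2N/3<N-2$. Deleting a line that is not full lowers $\Psi$ by at most $e-1$. By minimality, either $N=2e+2$ or all lines of $\B$ are full. In the second case $\sum b_pr_p=Ne$, so the Cauchy-Schwarz inequality and (\ref{eq:langer}) give
$$N^2\leq\sum_{b_p>0}r_p^2\leq\tfrac23N(N-3)+2Ne.$$
In both cases, therefore, $2e+2\leq N\leq6e-6$.

For real $\lambda$ and $b_p\geq1$ we have
\begin{equation}\label{eq:square}
\lambda^2b_p^2+r_p(r_p-2)+b_pr_p-(2\lambda+1)b_p(r_p-1)=(\lambda b_p-r_p+1)^2+(b_p-1)\geq0.
\end{equation}
Summing over the support of $b$, with $S=\sum b_p^2$, gives
$$(2\lambda+1)(\Psi+S)\leq\lambda^2S+\tfrac23N(N-3)+Ne.$$
If $\lambda\geq5/2$, then $\lambda^2>2\lambda+1$, so we may replace $S$ by $e^2$ on both sides. Since (\ref{eq:key}) fails, $\Psi+e^2\geq W:=(e-1)N-e+6$. Thus
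$$F(\lambda):=(2\lambda+1)W-\lambda^2e^2-\tfrac23N(N-3)-Ne\leq0\qquad\text{for all }\lambda\geq5/2.$$

As a function of $N$, the quantity $12F(5/2)$ is concave. At $N=2e+2$ and $N=4e-2$ it equals $13e^2-112e+304$ and $37e^2-256e+496$, respectively. Both quadratics have negative discriminant. Hence $N\geq4e-1$, and then $W\geq4e^2-6e+7\geq5e^2/2$. So we may take $\lambda=W/e^2$, which gives
$$F(\lambda)=(W/e)^2-\tfrac23N^2+N-e+6.$$

If $e\geq6$, then $W/e=N-1-(N-6)/e\geq5N/6$, so $F(\lambda)>0$. If $e=5$, then $75F(\lambda)=-2N^2+99N+78$, which is positive because $N\leq24$. If $e=4$, then $48F(\lambda)=(18-N)(5N+6)$ and $N\leq 18$. So $N=18$, $\lambda=7/2$, and equality holds in (\ref{eq:square}) on the support of $b$. This forces $r_p=9/2$, a contradiction.
\end{proof}

\subsection{The gonality}

We return to the arrangement $\B\subseteq\A$ fixed at the beginning of the section, with $N=a+1$.

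\begin{thm}\label{main}
Let $\C$ be a projective $[n,3,d]$-linear code over $\mathbb C$, let $d<a<n$, and let $\Gamma_a$ be the normalization of a general curve of degree $a$ in $I(\C,a)$. Then
$$\gon(\Gamma_a)=d,$$
unless $a=n-1$ and $\A$ is exceptional. For the braid, non-Fano, Hesse minus a line, and Hesse arrangements, $\gon(\Gamma_{n-1})$ is $2,3,6,6$, respectively.
\end{thm}

\begin{proof}
Since $\deg\pi_o=d$, we must determine when there is a map $\varphi$ of degree less than $d$. Suppose that $\varphi$ is one. Then $d\geq2$, and $\varphi$ factors through no $\pi_p$. Lemma \ref{extend} applies as soon as
\begin{equation}\label{eq:bog}
D^2>4(d-1).
\end{equation}
It gives a pencil with $N\geq2e+2$. We have $e\geq2$, because $e=1$ would give $b=0$ and $\deg\varphi\geq a-1\geq d$. Since $\mu_p\leq r_p-1$, the sum in (\ref{eq:deg}) is at most $\Psi$. We distinguish cases according to $\nu$.

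\medskip
\noindent{\bf The case $\nu=1$.} Here $X=\PP^2$ and (\ref{eq:bog}) holds. Then (\ref{eq:deg}) gives $\deg\varphi\geq e(a-e)\geq a-1=d$, a contradiction.

\medskip
\noindent{\bf The case $\nu\geq4$.} Lemma \ref{curve} gives (\ref{eq:bog}). The point $o$ misses $d\geq2$ lines of $\B$, and every other point misses at least $\nu$ lines. Also $\B$ is not the Hesse arrangement, since $r_o\geq5$. So Proposition \ref{key} gives
\begin{equation}\label{eq:a4}
\deg\varphi\geq e(N-1-e)-\Psi\geq N-5=a-4.
\end{equation}
As $a-4\geq d$, this is a contradiction.

\medskip
\noindent{\bf The case $\nu=3$.} Here $d=N-4$ and $N\geq6$. Let $n_2$ and $n_3\geq1$ count the points with $\mu_p=2$ and $\mu_p=3$. We claim that
\begin{equation}\label{eq:n23}
6n_2+12n_3\leq N(N-1),\qquad 3n_2+8n_3\leq\tfrac23N(N-3).
\end{equation}
The first inequality counts pairs of lines. The second follows from (\ref{eq:langer}) if $j=1$, since then all $r_p\leq4$. It also does if $N\leq9$, since all $r_p\leq\max\{4,N-3\}$. If $j\geq2$ and $N\geq10$, then (\ref{eq:j2}) gives $3n_2+8n_3\leq\frac25N(N+1)\leq\frac23N(N-3)$.

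Adding the inequalities (\ref{eq:n23}) with coefficients $5/12$ and $1/2$ bounds $4n_2+9n_3$, and yields
$$D^2-4(d-1)\geq\tfrac1{12}(N-9)(3N-28)\geq0.$$
Equality throughout would force $N=9$ and $n_3=0$. So (\ref{eq:bog}) holds.

If $e=2$, Proposition \ref{key} gives $\deg\varphi\geq2(N-3)-(N-2)=d$. So $e\geq3$. Let $x_i$ count the points with $\mu_p=i$ and $b_p>0$, and put $y=x_2+2x_3$. The sum in (\ref{eq:deg}) is at most $y$, so
$$y\geq(e-1)N-e^2-e+5,\qquad x_2+x_3\leq e^2,\qquad 3x_2+4x_3\leq\sum b_pr_p\leq Ne.$$
Hence $2y\leq Ne$, and by (\ref{eq:n23}) also $6y\leq Ne+\frac23N(N-3)$. Write $N=2e+v$ with $v\geq2$. Comparing these two bounds with the lower bound on $y$ gives
$$v\leq6+\frac2{e-2},\qquad 2v^2+(12-7e)v-4e^2+42e-90\geq0.$$
The last polynomial is convex in $v$. It equals $-4e^2+28e-58$ at $v=2$, and $54-4e^2$ at $v=6$. So $e\geq4$ forces $(e,v)=(4,7)$. For $e=3$ it forces $v\geq5$, while $2N-7\leq y\leq18$. We are left with
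$$(e,N)=(4,15),\ (3,11),\ (3,12),\qquad\text{where }y\geq30,\ 15,\ 17\text{ respectively}.$$
If $j\geq2$, summing $b$ over the lines of $\B^+$ gives $\frac52y\leq4x_2+5x_3\leq(N+1)e$, which fails in all three cases. So $j=1$ and $\B=\A$.

Suppose $(e,N)=(4,15)$. Then $b$ is the indicator function of $15$ quadruple points, and each line of $\A$ contains four of them. Each line therefore lies in a unique member of the pencil and contains no other base point. It meets twelve lines at base points. It is {\em linked} to the other two, meaning that it meets them elsewhere, and linked lines lie in the same member.

So the links split $\A$ into cycles of length $3$ or $4$. A cycle of length $4$ would be a member singular at two of the $15$ base points, and would meet another member in at least $17$ points, counted with multiplicity. Hence there are five cycles of length $3$, and five members that are unions of lines. The pencil has a base point of multiplicity one, so it is not composite, and its general member is irreducible. By Yuzvinsky's theorem \cite{Yu}, such a pencil of degree greater than one has at most four members that are unions of lines. This is a contradiction.

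Suppose $(e,N)=(3,11)$. By (\ref{eq:n23}), $3y+2x_3\leq58$, so $x_3\leq6$. Together with $y\geq15$ and $x_2+x_3\leq9$, this gives $(x_2,x_3)=(3,6)$. Thus $b$ is supported on nine points, no four collinear, and each of the eleven lines contains three of them.

Suppose $(e,N)=(3,12)$. Then $x_2+x_3=9$ and $x_3\geq8$. So eleven lines contain three of the nine points, and the twelfth contains at least two.

By Lemma \ref{nine}, in these two cases $\A$ is the Hesse arrangement minus a line, or the Hesse arrangement. Inequality (\ref{eq:deg}) gives $\deg\varphi\geq21-15=6$ and $\deg\varphi\geq24-18=6$, respectively. Conversely, the cubics through the nine points cut out a map of degree at most $30-24=6$ and $33-27=6$, respectively. So both curves have gonality $6$.

\medskip
\noindent{\bf The case $\nu=2$.} Here $d=a-2$, the plane curve has $n_2$ nodes, and (\ref{eq:bog}) says $4n_2<a^2-4a+12$. For $j\geq2$ this follows from (\ref{eq:j2}), which gives $12n_2\leq(a+1)(a+2)$.

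For $j=1$ the nodes are the triple points of $\A$, and we need $4n_2<n^2-6n+17$. We have $3n_2\leq n\lfloor(n-1)/2\rfloor$, which suffices for $n\geq12$ and for $n=6,8,10$. For odd $n$, every line contains an even number of double points, so $\A$ cannot have exactly one double point. This gives $n_2\leq2$ for $n=5$ and $n_2\leq17$ for $n=11$, which suffices. So (\ref{eq:bog}) holds except when $j=1$ and
$$\text{(i) } n=7,\ n_2\geq6,\qquad\text{or}\qquad\text{(ii) } n=9,\ n_2\geq11.$$

First assume (\ref{eq:bog}). Let $x$ count the nodes with $b_p=1$. The sum in (\ref{eq:deg}) is at most $x$, so
$$(e-1)a-e^2+3\leq x\leq\min\{e^2,(a+1)e/3\}.$$
Since $a\geq2e+1$, we obtain $0\geq(2e-3)a-3e^2-e+9\geq(e-2)(e-3)$. The only solutions are $(e,a,x)=(2,5,4)$ and $(3,7,8)$. In both, (\ref{eq:j2}) forces $j=1$.

In the first solution, $\A$ has six lines and four triple points, so it is the braid arrangement. Its curve $\Gamma_5$ has genus $2$, and hence gonality $2$.

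In the second, $\A$ has eight lines and exactly eight triple points, three on each line. These points lie on two cubics without a common component, so no four are collinear and no seven lie on a conic. They therefore impose independent conditions on cubics, and our pencil depends only on $\A$. On $X$ its class $E$ has $E^2=1$, so it has a single base point $z$. The strict transforms of the lines of $\A$ have intersection number zero with $E$ and are not fixed components, so they miss $z$. By Lemma \ref{curve}, the general $\Gamma_7$ misses $z$ too. Then $\deg\varphi=D\cdot E=5=d$, a contradiction.

In case (i), inequality (\ref{eq:langer}) gives $n_2=6$, so $\A$ is the non-Fano arrangement (see \cite[Example 1.7]{ScTo}). The curve $\Gamma_6$ has genus $4$, so its gonality is at most $3$. As $D^2=12$, Lemma \ref{extend} would apply to a map of degree at most $2$. It would give $e\leq 2$, and then degree at least $4$ by (\ref{eq:deg}). So the gonality is $3$.

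In case (ii), the dual of Lemma \ref{nine} shows that $\A$ has twelve triple points and no double points. We prove $\gon(\Gamma_8)\geq6=d$ by degeneration. The product $\ell_1\cdots\ell_8$ defines a divisor $\Gamma'\in|D|$. It consists of the strict transforms of eight lines and of the curves $E_p$ over the eight triple points not on the ninth line. It is a nodal curve whose dual graph $G$ is cubic, has $16$ vertices, and has no cycle of length less than $6$.

Our linear system has no base points on $X$, so a general pencil through $\Gamma'$ has regular total space along $\Gamma'$. By Baker's specialization lemma \cite{Ba}, the gonality of its geometric generic member is at least the gonality of some subdivision of $G$. We apply \cite[Theorem 4.1 and Proposition 4.6]{HJJS} to the scramble formed by all connected sets of four vertices. It shows that every subdivision of $G$ has gonality at least $6$, provided that
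\begin{enumerate}
\item no five vertices meet every connected set of four vertices, and
\item at least six edges leave every set $A$ of vertices with $4\leq|A|\leq8$.
\end{enumerate}

Deleting five vertices leaves $11$ vertices and at least $9$ edges. If all components had at most three vertices, there would be at most $7$ edges. This proves (1).

Two distinct cycles of $G$ use at least eight vertices, so sets of $4,5,6,7$ vertices span at most $3,4,6,7$ edges. Eight vertices span at most $9$ edges: given ten edges on them, we could delete a vertex meeting at most two, leaving eight edges on seven vertices. As $G$ is cubic, (2) follows.

Having gonality at most $5$ is a closed condition in a family of smooth curves. So the general $\Gamma_8$ has gonality $6$, and the proof is complete.
\end{proof}

\section{Further connections}

We keep the assumptions that $\C$ is a projective $[n,3,d]$-linear code over $\mathbb C$ and that $d<a<n$, except in the last subsection.

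\subsection{Codewords of low weight}

Call a map $\Gamma_a\to\PP^1$ {\em primitive} if it does not factor through a map to $\PP^1$ of smaller degree. We identify maps that differ by an automorphism of $\PP^1$.

\begin{thm}\label{pencils}
Suppose $d\geq2$, and exclude the case where $\A$ is the Hesse arrangement and $a=11$. Then every map $\varphi:\Gamma_a\to\PP^1$ of degree at most $a-5$ factors through some $\pi_p$. For each $w\leq a-5$, the assignment $p\mapsto\pi_p$ is a bijection from the projective codewords of weight $w$ to the primitive maps of degree $w$.
\end{thm}

\begin{proof}
If $\nu\leq3$, there is no such $\varphi$, by Theorem \ref{main}.

Suppose $d\in\{2,3\}$ and $\varphi$ does not factor through $\pi_o$. As $d$ is prime, $(\pi_o,\varphi)$ maps $\Gamma_a$ birationally onto a curve in $\PP^1\times\PP^1$. So the genus is at most $(d-1)(\deg\varphi-1)$, and Lemma \ref{curve} gives $\deg\varphi\geq\nu\geq a-3$, a contradiction.

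Finally let $\nu,d\geq4$. Then $D^2\geq\nu d\geq4(a-4)>4\deg\varphi$. If $\varphi$ factored through no $\pi_p$, Lemma \ref{extend} would give $\deg\varphi\geq a-1$ when $e=1$, and (\ref{eq:a4}) when $e\geq2$. This proves the first statement.

For $p\neq q$, the pair $(\pi_p,\pi_q)$ is birational onto its image. Since $\deg\pi_q\geq2$, the map $\pi_p$ cannot factor through $\pi_q$. Together with the first statement, this gives the bijection.
\end{proof}

\subsection{Polars of the Chow form}

The derivatives of ${\rm cf}(\C)$ give a lower bound for $d$ in \cite[Section 3.1]{GaTo}. For $n\geq13$, one general first derivative determines $d$ through its function field.

\begin{cor}
If $n\geq13$, then for general $\xi\in\mathbb C^3$ the curve $\partial_\xi\,{\rm cf}(\C)=0$ is irreducible, and its normalization has gonality $d$.
\end{cor}

\begin{proof}
The first derivatives lie in $I(\C,n-1)$, and their common zeros are the points with $m_p\geq2$. At such a point, the lowest order term of ${\rm cf}(\C)$ is a squarefree binary form, whose two derivatives have no common root. So one blowup resolves each base point, and Lemma \ref{curve} holds for this smaller system. The proof of Theorem \ref{main} uses more about the linear system only when $a=7$ or $a=8$.
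\end{proof}

\subsection{The linear strand of a Veronese subring}

Let $h$ be a general element of degree one in ${\rm OT}(\C)$, and put $B={\rm OT}(\C)/\langle h\rangle$. The resolution of $B$ over ${\rm Sym}(B_1)$ has the same Betti numbers as that of ${\rm OT}(\C)$. So (\ref{eq:GT}) can be written $d\geq\dim B_1-\delta-2$.

Let $\delta_2$ be the length of the linear strand of the ideal defining $B^{(2)}=\bigoplus_iB_{2i}$ in ${\rm Sym}(B_2)$. As in \cite{GaTo}, the quadrics sit in position zero. Thus $\delta_2+1$ is the largest $i$ with ${\rm Tor}_i(B^{(2)},\mathbb C)_{i+1}\neq0$.

\begin{thm}\label{veronese}
If $d\geq3$ and $\A$ is not exceptional, then
$$d=\dim B_2-\delta_2-2.$$
\end{thm}

\begin{proof}
The curve $\Gamma_{n-1}$ has genus
$$\gamma=\binom{n-2}2-\sum_{m_p\geq2}\binom{m_p-1}2=\sum_{m_p\geq2}(m_p-1)-2n+3.$$
The ring ${\rm OT}(\C)$ is Cohen-Macaulay \cite{PrSp}. Its Hilbert series is the Poincar\'e polynomial of $\A$ evaluated at $t/(1-t)$ \cite{Te}, which is $(1+(n-3)t+\gamma t^2)/(1-t)^3$. So ${\rm Proj}\,B$ has degree $n-2+\gamma$ and arithmetic genus $\gamma$.

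The $(n-1)$-fold products map $\PP^2$ birationally to ${\rm Proj}\,{\rm OT}(\C)$. By Bertini's theorem, ${\rm Proj}\,B$ is an integral curve with normalization $\Gamma_{n-1}$. The two genera agree, so the curves are isomorphic. As $B$ is Cohen-Macaulay, $B^{(2)}$ is the section ring of $L=\OO(2)$, and $\deg L=2\gamma+2n-4\geq2\gamma+d$.

By Theorem \ref{main} the gonality is $d\geq3$, so $\gamma\geq2$. Niu and Park \cite[Theorem 1.1]{NiPa} proved the following effective form of the gonality conjecture of Green and Lazarsfeld. On a curve of genus $\gamma\geq2$ with $\deg L\geq2\gamma+\gon$, the section ring of $L$ has ${\rm Tor}_i(-,\mathbb C)_{i+1}\neq0$ exactly for $1\leq i\leq h^0(L)-1-\gon$. Hence $\delta_2+1=\dim B_2-1-d$.
\end{proof}

\subsection{Other dimensions and other fields}

\begin{rem}
Let $\C$ be a projective complex code of dimension $k\geq4$ and length $n\geq13$. Its generalized Hamming weight $d_{k-2}$ is $n$ minus the largest number of columns in a two-dimensional subspace. Restricting the $\ell_i$ to a general plane gives a projective $[n,3,d_{k-2}]$-code. So for $d_{k-2}<a<n$, a general plane section of a general hypersurface of degree $a$ in $I(\C,a)$ has gonality $d_{k-2}$. We do not obtain a formula for $d$ itself when $k\geq4$.
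\end{rem}

\begin{exm}
Theorem \ref{main} fails in every positive characteristic. Over the algebraic closure of $\mathbb F_q$, let $\A$ consist of the $q^2+q$ lines of the affine plane $\mathbb F_q^2$. Then $d=q^2-1$. The system $I(\C,n-1)_{n-1}$ has no fixed component and defines a birational map, so its general member is integral. This curve has multiplicity at least $q$ at each of the $q^2$ affine points. The pencil spanned by $x^q-xz^{q-1}$ and $y^q-yz^{q-1}$ therefore cuts out a map of degree at most
$$q(q^2+q-1)-q^3=d-(q-1).$$
For $q=2$ and $q=3$, these configurations are realized over $\mathbb C$ by the braid and Hesse arrangements.
\end{exm}

\end{document}
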